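# Certifying the distance to finitely many unknown smooth discontinuities in blackbox optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A design obtained by blackbox optimization may be required to stay at distance at least $r$ from the unknown set where the simulation jumps or fails. The DiscoMads algorithm of Audet, Batailly and Kojtych assesses this requirement only in the limit, through dense sampling. This work bounds the cost of verifying it when the unsafe set in $\mathbb R^n$ is a union of $m$ unknown, possibly nonconvex sets, each satisfying a two-sided rolling ball condition of radius $R>r$. Entry into the unsafe set is assumed to be detectable by a pass/fail test, which is a single evaluation for hidden constraints. Tests are allowed at distance $O(\sqrt n\,r)$ from the design.

Let $\Gamma=\sqrt{(R+r)/(R-r)}$. Given $m$ and $R$, a deterministic poll decides the margin up to a factor $1\pm\varepsilon$ with $O(mn^2\Gamma^{n-1}\ln^2(n\Gamma/\varepsilon))$ tests. For $n\ge3$ and small $\varepsilon$, every algorithm, even a randomized one, needs $(m-1)\Gamma^{n-2}/9$ evaluations. When $R\ge nr$, the poll uses only $O(mn\ln^2(n/\varepsilon))$ tests. For $m\ge2$ half-spaces and small $\varepsilon$, the deterministic complexity in the hidden constraint model has exact order $mn\ln(1/\varepsilon)$. These bounds do not count the computations between tests. For half-spaces, a randomized variant also runs in expected polynomial time.

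**Keywords**

blackbox optimization, discontinuous functions, hidden constraints, evaluation complexity, reliability index

## 1 Introduction

### Motivation

A jump in the output of a simulation can signal buckling, a nonlinear resonance or the breakdown of a solver. Audet, Batailly and Kojtych [1] therefore study the problem

$$\min_{x\in\hat\Omega} f(x),\qquad \hat\Omega=\Omega\setminus M, \tag{1.1}$$

where $\Omega$ is defined by ordinary blackbox constraints and $M$ is a margin around the unknown discontinuities. They point out that finitely many evaluations cannot establish $x\notin M$. Their convergence analysis accordingly relies on a revealing poll that becomes dense in a ball. Most of their numerical runs end inside the margin, and they suggest a reliability index as a possible stopping rule.

For arbitrary piecewise continuous functions the obstacle is real, since a tiny piece may hide anywhere. A natural model for the applications is more rigid: there are finitely many failure mechanisms, and each is triggered across a smooth hypersurface. Even with flat hypersurfaces, the verification is not straightforward. A polytope with $2n$ facets can have $2^n$ corners, and one more facet may cut off any of them, so the safe region cannot be reconstructed with polynomially many evaluations. A local search may locate a nearby discontinuity, but it does not exclude a nearer one. The question is whether the distance to the *nearest* discontinuity can nevertheless be certified at a reasonable cost.

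### Literature review

Direct search on discontinuous functions is analyzed asymptotically in [1, 2, 19]. Discontinuity detection methods [4, 11] aim at approximating the whole interface. In reliability analysis, the distance to the failure set in standardized variables is the Hasofer–Lind index [13].

The closest complexity results concern membership oracles. Lowd and Meek [17] treat a single hyperplane. Nelson et al. [18] treat an arbitrary convex safe set. They show that polynomially many queries suffice for the $\ell_1$ distance, whereas the Euclidean distance can require exponentially many. Similarly, polynomially many queries approximate the Euclidean radii of a general convex body only within a factor of order $\sqrt{n/\ln n}$ [7]. The cost of reconstructing a polytope by probing involves its number of vertices as well as its number of facets [10]. In the polar setting of an optimization oracle, Bhattacharyya, Kannan and Kumar [5] learn polytopes with few vertices, with a polynomial bound whose degree grows with the accuracy. None of these results gives a cost polynomial in $n$, $m$ and $\ln(1/\varepsilon)$ for the Euclidean distance to $m$ half-spaces.

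Three known ideas are used below. The doubling of weights comes from Littlestone [16], Clarkson [9], and Brönnimann and Goodrich [8]. The randomized finite differences of subsection 5.1 come from Lee, Sidford and Vempala [15]. The reflection in section 2 extends the classical observation that an edge of a circumscribed polyhedron subtends equal angles at the two adjacent contact points, which goes back to Bang and Steinitz; see [14] for the theory of such polyhedra.

### Modeling

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $B_r(x)$ and $\bar B_r(x)$ are the open and closed balls. Constants hidden by $O(\cdot)$ are absolute.

The blackbox is defined on $\mathbb R^n$, and its monitored outputs are $c_j$, $j\in J$. As in [1], positive parameters $\tau,r_{\rm d},r_{\rm e}$ are fixed. A pair $(y,z)$ is *revealing* if $\|y-z\|<r_{\rm d}$ and $|c_j(y)-c_j(z)|>\tau\|y-z\|$ for some $j\in J$. With $D$ the set of points that belong to a revealing pair, let

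$$d(x)=\max\{0,\,1-\operatorname{dist}(x,D)/r_{\rm e}\},\qquad M=\{x:d(x)>0\}.$$

**Definition 1.1 (Mode).** *Let $0<R<\infty$. A nonempty closed set $V\subsetneq\mathbb R^n$ is an $R$-mode if each $b\in\partial V$ admits a unit vector $\nu$ such that*

$$\bar B_R(b+R\nu)\subseteq V\qquad\text{and}\qquad B_R(b-R\nu)\cap V=\emptyset .$$

*An $\infty$-mode, or flat mode, is a closed half-space.*

An $R$-mode is an $R'$-mode for every $R'<R$. Modes need not be convex or connected. For example, Taylor's inequality shows that a nonempty proper set $\{g\ge0\}$ is an $R$-mode if $\nabla g$ is $L$-Lipschitz and $\|\nabla g\|\ge LR>0$ on $\{g=0\}$.

**Assumption 1.2.** The unsafe set $U$ is a union of $m\ge1$ unknown $R$-modes, not necessarily distinct. The candidate $x$ lies in $P=\mathbb R^n\setminus U$.

No separation or transversality between the modes is required.

**Assumption 1.3.** For $y\in P$ and $\|z-y\|<r_{\rm d}$, the pair $(y,z)$ is revealing if and only if $z\in U$.

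Let $\beta(x)=\operatorname{dist}(x,U)$. Assumption 1.3 gives $P\cap\{\beta<r_{\rm d}\}\subseteq D\subseteq\{\beta<r_{\rm d}\}$. Following the segment from $x$ to a nearest point of $U$ shows that

$$\operatorname{dist}(x,D)=\max\{0,\beta(x)-r_{\rm d}\},\qquad\text{so}\qquad x\notin M\iff\beta(x)\ge r_0:=r_{\rm e}+r_{\rm d}. \tag{1.2}$$

A *test* of a point $y$ from $x$ is any procedure that passes only if $y\notin U$, and fails only if the segment $[x,y]$ meets $U$. When $U$ is a hidden constraint, one evaluation at $y$ is a test. Under Assumption 1.3, one may walk from $x$ to $y$ in steps shorter than $r_{\rm d}$ and fail at the first revealing step. This takes at most $1+\|y-x\|/r_{\rm d}$ new evaluations. Assumption 1.3 serves only to provide tests and to obtain (1.2).

**Definition 1.4 (Margin query).** *Let $r>0$ and $0<\varepsilon\le1/2$. An algorithm answers the margin query if it returns* FAR *whenever $\beta(x)\ge(1+\varepsilon)r$ and* NEAR *whenever $\beta(x)\le(1-\varepsilon)r$. Either answer is allowed in between.*

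With $r=r_0/(1-\varepsilon)$, the answer FAR from a deterministic algorithm proves that $x\notin M$.

The main contribution is to identify the exponential rate of this query. For $r<R$, let

$$\Gamma=\sqrt{\frac{R+r}{R-r}}\qquad(\Gamma=1\text{ if }R=\infty).$$

Under Assumption 1.2, for $m\ge2$, $n\ge3$ and small $\varepsilon$, the complexity in the hidden constraint model is $m\Gamma^n$, up to factors polynomial in $n$, $\Gamma$ and $\ln(1/\varepsilon)$. Since $\ln\Gamma=\operatorname{artanh}(r/R)$, the exponential dependence on the dimension disappears when $r/R=O(\ln n/n)$, and only then.

Section 2 proves the geometric inequality behind the method. Section 3 describes the poll, and section 4 gives the upper and lower bounds. Section 5 presents a polynomial-time variant for flat modes and returns to problem (1.1). Limitations are discussed in section 6.

## 2 Balanced spherical caps

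Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. For $v\in\mathbb S$ and $\phi\in[0,\pi]$, the closed and open caps are

$$C(v,\phi)=\{u\in\mathbb S:\angle(u,v)\le\phi\},\qquad C^\circ(v,\phi)=\{u\in\mathbb S:\angle(u,v)<\phi\}.$$

### 2.1 A random cap

For $a\in\mathbb S$, a unit vector $\theta\perp a$ and $s\in\mathbb R$, consider the cap

$$C_{a,\theta,s}=\{u\in\mathbb S:\langle u,\theta+sa\rangle\ge s\}.$$

It has $a$ on its boundary and grows as $s$ decreases. Let $C_{a,\theta,-\infty}=C(-a,\pi)$. For $u\ne a$, define the score

$$\sigma_{a,\theta}(u)=\frac{\langle u,\theta\rangle}{1-\langle u,a\rangle}.$$

A point $u\ne a$ lies in the closed cap when its score is at least $s$, and in the open cap when its score exceeds $s$.

**Theorem 2.1.** *Let $\mu$ be a finitely supported probability measure on $\mathbb S$, and let $0\le t<1$. Draw $a$ from $\mu$, then draw $\theta$ uniformly among the unit vectors orthogonal to $a$. Let $C$ be the largest of the caps $C_{a,\theta,s}$, $-\infty\le s<\infty$, such that $\mu(C^\circ)\le t$. Then every $u\in\mathbb S$ satisfies*

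$$\Pr(u\in C)\ge\min\{\mu(E):\mu(E)>t\}.$$

*Proof.* The largest cap exists because $s\mapsto\mu(C^\circ_{a,\theta,s})$ is a nonincreasing, right-continuous step function that vanishes for large $s$.

Fix $u$ and suppose that $a\ne u$. Let $s=\sigma_{a,\theta}(u)$ and $w=\theta+sa$. Then $\langle w,a\rangle=\langle w,u\rangle=s$. Hence $w$ is fixed by the reflection in $(a-u)^\perp$, which exchanges $a$ and $u$. If $\theta'$ is the image of $\theta$ under this reflection, then $w=\theta'+su$. It follows that

$$C_{a,\theta,s}=C_{u,\theta',s}\qquad\text{and}\qquad s=\sigma_{u,\theta'}(a).$$

Set $\theta'=\theta$ when $a=u$. For every value of $a$, the vector $\theta'$ is uniform among the unit vectors orthogonal to $u$. It is therefore independent of $a$. Moreover, $u\in C$ if and only if

$$a=u\qquad\text{or}\qquad\mu\{b\ne u:\sigma_{u,\theta'}(b)>\sigma_{u,\theta'}(a)\}\le t. \tag{2.1}$$

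Condition on $\theta'$, and list the support points other than $u$ as $b_1,b_2,\dots$ by nonincreasing score. The value $a=b_j$ satisfies (2.1) whenever $\mu\{b_1,\dots,b_{j-1}\}\le t$. Thus the values of $a$ that satisfy (2.1) contain either the whole support or the shortest initial segment of mass greater than $t$. In both cases they form a set of mass greater than $t$. Averaging over $\theta'$ completes the proof. ∎

### 2.2 Two consequences

**Corollary 2.2.** *For finitely supported probability measures $\mu,\mu'$ on $\mathbb S$ and $0\le t<1$, some cap $C$ satisfies $\mu(C^\circ)\le t<\mu'(C)$.*

*Proof.* The random cap of Theorem 2.1 satisfies $\mathbb E\,\mu'(C)>t$. ∎

No factor depending on the dimension is lost, and the two measures may overlap arbitrarily. For comparison, see [3] for spheres that cut prescribed fractions from well-separated sets.

**Corollary 2.3.** *Let $Q\subset\mathbb R^n$ be a polytope with $m$ facets that contains $\bar B_1(0)$. There is a random point $y\in Q$ such that*

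$$\Pr(\langle y,u\rangle\ge1)\ge1/m\qquad\text{for all }u\in\mathbb S. \tag{2.2}$$

*Moreover, some polytope with $O(mn\ln m)$ vertices lies between $\bar B_1(0)$ and $Q$.*

*Proof.* Apply Theorem 2.1 with $t=0$ and $\mu$ uniform on the outer unit normals $a_1,\dots,a_m$. The selected parameter $s$ is finite and satisfies $\langle a_i,\theta+sa\rangle\le s$ for all $i$. Since $Q$ is bounded, $s>0$. The point $y=a+\theta/s$ satisfies $\langle a_i,y\rangle\le1$ for all $i$, so it belongs to $Q$. Also $u\in C$ if and only if $\langle y,u\rangle\ge1$, which gives (2.2).

By the net theorem [6], for any probability measure and $0<\eta\le1/2$, a sample of size $O((n/\eta)\ln(1/\eta))$ meets every half-space of measure at least $\eta$ with positive probability. For $\eta=1/m$, the convex hull of such a sample has support function at least $1$ on $\mathbb S$. ∎

The point $y$ is easy to generate. Pick a normal $a$ uniformly, and move from $a$ in a random direction orthogonal to $a$ for as long as all the inequalities $\langle a_i,\cdot\rangle\le1$ hold.

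## 3 Algorithmic approach

After a translation and a scaling, $x=0$ and $r=1$. Write $\beta=\beta(0)$. The *flat case* is $R=\infty$. In the *curved case*, $R$ is replaced by $\min\{R,n\}$, so that $1<R\le n$, and $\Gamma$ is computed from this value.

### 3.1 Mechanism for clearing directions

To each cap $C(v,\phi)$ whose angle is at most a threshold $\bar\phi<\pi/2$ is associated the test point $y=\rho v$. The radius $\rho$ is chosen so that a passed test excludes every close mode whose nearest point lies in a direction of the cap.

In the flat case,

$$\cos\bar\phi=\frac1{2\sqrt n},\qquad\rho\cos\phi=1.$$

In the curved case, $\sin\bar\phi=1/\Gamma$, and $\rho$ is the smallest solution in $[1,\sqrt{2R-1}]$ of

$$\rho\cos\phi=1+\frac{\rho^2-1}{2(R+1)}. \tag{3.1}$$

A solution exists by continuity. Indeed, the right side divided by $\rho$ equals $1$ at $\rho=1$, and its square at $\rho=\sqrt{2R-1}$ is

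$$\frac{4R^2}{(R+1)^2(2R-1)}\le\frac2{R+1}=\cos^2\bar\phi .$$

In both cases, $\rho<R$ and $\rho\le2\sqrt n$.

Let $\delta=\varepsilon/(8n\Gamma)$, so that $\rho\delta\le\varepsilon/4$. Fix a finite set $\mathcal N\subset\mathbb S$ such that every point of $\mathbb S$ is within angle $\delta$ of $\mathcal N$. The usual volume argument allows $|\mathcal N|\le(5/\delta)^n$. The poll maintains the set $W\subseteq\mathcal N$ of directions that have not yet been cleared.

### 3.2 Mechanism for avoiding harmless modes

A test may fail because of a mode that lies beyond the margin. The poll does not try to identify this mode. It doubles weights $w(u)$ on the corresponding cap, and afterwards selects only caps of small relative weight. Define

$$\Lambda=\begin{cases}m+24&\text{in the flat case},\\ 24\,m\,(1+n/R)\,\Gamma^{n-1}\ln(2/\delta)&\text{in the curved case}.\end{cases}$$

The complete procedure appears in Figure 1.

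> **Balanced poll**
>
> - **initialization:** let $W=\mathcal N$, $w\equiv1$ on $\mathcal N$, $F=0$ and $t=1/(2\Lambda)$.
> - **preparation:** choose a cap $C=C(v,\phi)$ such that
>   $$w(C^\circ\cap\mathcal N)\le t\,w(\mathcal N)\qquad\text{and}\qquad|C\cap W|\ge t\,|W|.$$
> - **evaluation:** if $\phi\le\bar\phi$, test $\rho v$. The iteration is *clearing* if this test is made and passes, and *rejected* otherwise.
> - **update:**
>   - after a clearing iteration, let $W\leftarrow W\setminus C$;
>   - after a rejected iteration, double $w$ on $C^\circ\cap\mathcal N$ and let $F\leftarrow F+1$;
>   - return FAR if $W=\emptyset$, return NEAR if $F>6\Lambda\ln|\mathcal N|$, and otherwise go to preparation.

**Figure 1.** The balanced poll. The weight of a set is the sum of the weights of its points.

Corollary 2.2 guarantees that the preparation step is always possible. A suitable cap can be found by exhaustive search over subsets of $\mathcal N$. This search does not call the blackbox, but it is not a polynomial-time computation.

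## 4 Complexity analysis

The bounds are collected in Table 4.1. The precise restrictions on the lower bounds are given in Theorems 4.7 and 4.8.

**Table 4.1.** Cases covered by the analysis, under Assumption 1.2.

| modes | tests sufficient for $m$ modes | evaluations necessary for $m+1$ modes and small $\varepsilon$ |
|---|---|---|
| $r<R<\infty$ | $O\big(mn(1+nr/R)\Gamma^{n-1}\ln^2(n\Gamma/\varepsilon)\big)$ | $m\Gamma^{n-2}/9$ (randomized, $n\ge3$) |
| flat | $O(mn\ln(n/\varepsilon))$ | $mn\ln(1/\varepsilon)/16$ (deterministic) |

### 4.1 Preliminaries

The normalizations of section 3 are in force. For each mode $V_i$, fix a point $h_ia_i$ nearest to the origin, with $h_i>0$ and $a_i\in\mathbb S$. In the flat case, $V_i=\{y:\langle y,a_i\rangle\ge h_i\}$. In the curved case, the inner ball at $h_ia_i$ misses $B_{h_i}(0)$, which forces $\nu=a_i$ in Definition 1.1. Thus

$$\bar B_R((h_i+R)a_i)\subseteq V_i,\qquad B_R((h_i-R)a_i)\cap V_i=\emptyset. \tag{4.1}$$

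**Lemma 4.1.** *If $\beta\le1-\varepsilon$, there is $u\in\mathcal N$ such that every cap of angle at most $\bar\phi$ containing $u$ has its test point in $U$.*

*Proof.* Choose $i$ with $h_i\le1-\varepsilon$, and $u\in\mathcal N$ within angle $\delta$ of $a_i$. If $u\in C(v,\phi)$, the test point $y=\rho v$ satisfies

$$\langle y,a_i\rangle\ge\rho\cos\phi-\rho\delta\ge\rho\cos\phi-\varepsilon/4.$$

This settles the flat case. In the curved case, $y$ lies in the first ball of (4.1) if and only if $\langle y,a_i\rangle\ge\Psi(h_i)$, where

$$\Psi(h)=\frac{R+h}2-\frac{R^2-\rho^2}{2(R+h)}.$$

Equation (3.1) gives $\Psi(1)=\rho\cos\phi$, and $\rho<R$ gives $\Psi'\ge1/2$. Therefore $\Psi(h_i)\le\rho\cos\phi-\varepsilon/2$, and $y\in V_i$. ∎

A cap is called *blocked* if its angle exceeds $\bar\phi$, or if the segment from $0$ to its test point meets $U$. The cap of a rejected iteration is always blocked. The next lemma shows where $\Gamma$ comes from.

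**Lemma 4.2.** *In the curved case, suppose that $\beta\ge1+\varepsilon$. Let $C(v,\phi)$ be blocked, and let $\phi_1=\min\{\phi,\bar\phi\}$. Then, for some $i$,*

$$\sin\phi_1\ge\frac{\sin\angle(v,a_i)}\Gamma\qquad\text{and}\qquad\sin\phi_1\ge\frac\varepsilon{2\Gamma}.$$

*Proof.* Both inequalities are clear if $\phi>\bar\phi$. Otherwise let $y=\rho v$, and let $[0,y]$ meet $V_i$. Then $1+\varepsilon\le h_i\le\rho<R$. The second ball of (4.1) is convex and contains $0$, so it does not contain $y$. With $T=\rho^2-1\le2(R-1)$, this gives

$$\langle y,a_i\rangle\ge\frac{R^2-\rho^2}{2(R-h_i)}-\frac{R-h_i}2\ge1-\frac T{2(R-1)}\ge0,$$

where the middle inequality follows by decreasing $h_i$ to $1$. Together with (3.1), it yields

$$\rho^2\sin^2\angle(v,a_i)\le\frac T{R-1}\Big(R-\frac T{4(R-1)}\Big),\qquad\rho^2\sin^2\phi=\frac T{R+1}\Big(R-\frac T{4(R+1)}\Big).$$

Comparing the two expressions proves the first inequality. Since $T/(4(R+1))\le(R-1)/2$, the second expression is at least $T/2$. Hence $\sin^2\phi\ge(1-\rho^{-2})/2\ge\varepsilon/4$, which implies the second inequality. ∎

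For $a\in\mathbb S$, write the points of $\mathbb S\setminus\{\pm a\}$ as $a\cos\psi+g\sin\psi$, with $0<\psi<\pi$ and $g$ a unit vector orthogonal to $a$. Let $\omega_a$ be the product of the measure $d\psi/\sin\psi$ and the uniform probability in $g$.

**Lemma 4.3.** *Suppose that $C(v,\phi)$ contains neither $a$ nor $-a$, and let $q=\sin\phi/\sin\angle(v,a)$. Then $q<1$ and*

$$\omega_a(C(v,\phi))=\int_0^q\frac{s^{n-2}}{1-s^2}\,ds\ \ge\ \frac{q^{n-1}}{n(1-q^2)+2}.$$

*Proof.* Let $k=n-1$ and $\Theta=\angle(v,a)$, so that $0<\Theta-\phi$ and $\Theta+\phi<\pi$. The stereographic projection $z=g\tan(\psi/2)$ sends $\omega_a$ to the measure $\|z\|^{-k}dz$ on $a^\perp\simeq\mathbb R^k$, divided by the area of the unit sphere of $\mathbb R^k$.

The cap is sent to a ball whose nearest and farthest points from the origin have norms $\tan((\Theta\mp\phi)/2)$. The radius of this ball divided by the norm of its center is $\sin\phi/\sin\Theta=q<1$. The measure is invariant under dilations, so the ball may be taken to be $\bar B_q(z_0)$ with $\|z_0\|=1$.

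Since the Poisson kernel has mean one, the mean of $\|z_0+s\xi\|^{-k}$ over unit vectors $\xi$ is $1/(1-s^2)$. This also holds for $k=1$. Polar coordinates around $z_0$ give the stated integral.

Finally, Jensen's inequality with the weights $(1-q^2)q^{2j}$ gives

$$\int_0^q\frac{s^{k-1}}{1-s^2}\,ds=\sum_{j\ge0}\frac{q^{k+2j}}{k+2j}\ge\frac{q^k}{k(1-q^2)+2q^2}.\qquad∎$$

**Lemma 4.4.** *If $\beta\ge1+\varepsilon$, there is a nonnegative measure $\lambda$ on $\mathcal N$, of total mass at most $\Lambda$, such that $\lambda(C^\circ)\ge1$ for every blocked cap $C$.*

*Proof.* It suffices to construct a measure on $\mathbb S$, of mass at most $\Lambda$, that gives mass at least $1$ to $C^\circ(v,\phi-\delta)$ whenever $C(v,\phi)$ is blocked. Moving each point to a nearest point of $\mathcal N$ then produces $\lambda$.

*Flat case.* Put a unit mass at each $a_i$, and add $24$ times the uniform probability on $\mathbb S$.

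If a blocked cap has $\phi\le\bar\phi$, then $\langle\rho v,a_i\rangle\ge1+\varepsilon$ for some $i$. Thus $\langle v,a_i\rangle\ge(1+\varepsilon)\cos\phi>\cos\phi+\delta$, and $a_i\in C^\circ(v,\phi-\delta)$.

If $\phi>\bar\phi$, then $C^\circ(v,\phi-\delta)$ contains every $u$ with $\langle u,v\rangle\ge1/\sqrt{2n}$, because $1/\sqrt{2n}>\cos\bar\phi+\delta$. For uniform $u$, the variable $\langle u,v\rangle^2$ has mean $1/n$ and second moment at most $3/n^2$. By the Paley–Zygmund inequality and symmetry, this set has probability at least $1/24$.

*Curved case.* Let $G=e(4+2n/R)\Gamma^{n-1}$. For each $i$, put unit masses at $a_i$ and $-a_i$, and add $G$ times the restriction of $\omega_{a_i}$ to the band $\delta\le\psi\le\pi-\delta$. The total mass is

$$m\big(2+2G\ln\cot(\delta/2)\big)\le\Lambda.$$

Given a blocked cap, take $i$ and $\phi_1$ from Lemma 4.2. Define $\phi_2\in(0,\phi_1)$ by $\sin\phi_2=(1-1/n)\sin\phi_1$. Then

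$$\phi-\phi_2\ge\frac{\sin\phi_1}n\ge4\delta.$$

If $a_i$ or $-a_i$ lies in $C(v,\phi_2+\delta)$, its unit mass suffices. Otherwise $C(v,\phi_2)$ lies in the band, and Lemma 4.3 applies to it with $q\ge q_*:=(1-1/n)/\Gamma$. One has

$$q_*^{\,n-1}\ge e^{-1}\Gamma^{1-n},\qquad1-q_*^2\le\frac2n+\frac2R.$$

The integral in Lemma 4.3 increases with $q$, so $\omega_{a_i}(C(v,\phi_2))\ge1/G$, as required. ∎

### 4.2 Upper bounds

**Theorem 4.5.** *Under Assumption 1.2, with $m$ and $R>r$ known, the balanced poll answers the margin query deterministically. All test points lie within distance $2\sqrt n\,r$ of $x$. The number of tests is*

$$O\Big(mn\Big(1+\frac{nr}R\Big)\Gamma^{n-1}\ln^2\frac{n\Gamma}\varepsilon\Big).$$

*In particular, it is $O(mn\ln^2(n/\varepsilon))$ when $R\ge nr$. For flat modes, it is $O(mn\ln(n/\varepsilon))$.*

*Proof.* Each clearing iteration multiplies $|W|$ by at most $1-t$, so there are at most $2\Lambda\ln|\mathcal N|+1$ of them. The poll therefore stops within $8\Lambda\ln|\mathcal N|+2$ iterations. Since $\ln|\mathcal N|\le n\ln(5/\delta)$, the stated counts follow. Replacing a finite $R>n$ by $n$ affects them only by an absolute factor, because $((n+1)/(n-1))^{(n-1)/2}\le e$.

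If $\beta\le1-\varepsilon$, the direction $u$ of Lemma 4.1 is never removed from $W$. The answer is then NEAR.

If $\beta\ge1+\varepsilon$, take $\lambda$ from Lemma 4.4. Each rejected iteration increases $\sum_u\lambda(u)\ln w(u)$ by at least $\ln2$, and multiplies $w(\mathcal N)$ by at most $1+t$. Consequently, at all times,

$$F\ln2\le\sum_{u\in\mathcal N}\lambda(u)\ln w(u)\le\Lambda\ln w(\mathcal N)\le\Lambda\ln|\mathcal N|+\frac F2 .$$

As $\ln2-1/2>1/6$, the counter $F$ never exceeds $6\Lambda\ln|\mathcal N|$. The answer is then FAR. ∎

Lemma 4.1 does not involve $m$. Hence the answer FAR proves $\beta(x)>(1-\varepsilon)r$ even if the number of modes has been underestimated.

### 4.3 Lower bounds

The lower bounds use the blackbox with the single output $c=\tau r_{\rm d}\mathbf 1_U$. It satisfies Assumption 1.3, and an evaluation reveals exactly whether a point belongs to $U$. The bounds therefore apply both to discontinuities and to hidden constraints. Again $x=0$ and $r=1$ in the proofs, but $R$ is no longer truncated.

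A standard estimate is used: on the unit sphere of $\mathbb R^{k+1}$, a cap of angle $\phi\le\pi/2$ has uniform probability at most $\sin^k\phi$.

**Lemma 4.6.** *Let $U_0$ require the answer* FAR*, and let $H$ be a random set such that $U_0\cup H$ always requires the answer* NEAR*. Suppose that $\Pr(y\in H)\le\pi_0$ for every $y\notin U_0$. If an algorithm makes at most $N$ evaluations and is correct with probability at least $2/3$ on each of these instances, then $N\ge1/(3\pi_0)$.*

*Proof.* Run the algorithm on $U_0$ and on $U_0\cup H$ with the same random seed. The runs agree unless a point evaluated in the first one lies in $H\setminus U_0$, which has probability at most $N\pi_0$. The two probabilities of answering FAR differ by at least $1/3$. ∎

**Theorem 4.7.** *Let $n\ge3$, $r<R<\infty$ and*

$$\varepsilon\le\big(64\,m^2n^3\,\Gamma^2(1+R/r)\big)^{-1}.$$

*An algorithm that answers the margin query with probability at least $2/3$ for every union of $m+1$ $R$-modes needs at least $m\Gamma^{n-2}/9$ evaluations in the worst case.*

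*Proof.* Define

$$s=\frac1{4mn(R+1)},\qquad R_-=R-1-\varepsilon,\qquad R_+=R+1-\varepsilon.$$

The hypothesis reads $\varepsilon\le(R-1)s^2/(4n)$. It implies $R_-\ge(R-1)/2$, $R_+\ge R$ and $2R\varepsilon\le R_-R_+s^2/n$.

Place $a_1,\dots,a_m$ evenly on a great circle of $\mathbb S$, at mutual distances at least $4/m$. Let $U_0$ be the union of the complements of the balls $B_R(-R_-a_i)$. Its distance from the origin is $1+\varepsilon$.

Draw an index $i$ uniformly, and then a uniform unit vector $g\perp a_i$. With $\psi=2\arcsin s$, let

$$u=a_i\cos\psi+g\sin\psi,\qquad H=\bar B_R(R_+u).$$

The mode $H$ is at distance $1-\varepsilon$ from the origin.

Fix $y\notin U_0$, and suppose that $y\in H$. Then $y$ lies in two balls of radius $R$ whose centers have midpoint $o=(R_+u-R_-a_i)/2$. The parallelogram identity gives

$$\|y-o\|^2\le R^2-\tfrac14\|R_+u+R_-a_i\|^2=R^2-(R-\varepsilon)^2+R_-R_+s^2\le\Big(1+\frac1n\Big)R_-R_+s^2 .$$

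Since $R_+-R_-=2$, one has $\|o-a_i\|=R_+s$. Hence $\|y-a_i\|<3R_+s<2/m$, which is possible for at most one index $i$.

For that index, project onto $a_i^\perp$. The projection of $o$ is $R_+s\sqrt{1-s^2}\,g$, and

$$\frac{\|y-o\|^2}{R_+^2s^2(1-s^2)}\le\frac{n+1}{n-1}\,\frac{R_-}{R_+}\le\frac{n+1}{n-1}\,\Gamma^{-2}=:q^2 .$$

If $q<1$, the projection of $y$ is nonzero and $g$ lies within angle $\arcsin q$ of it. This event has probability at most $q^{n-2}$, and the same bound is trivial if $q\ge1$. Therefore $\Pr(y\in H)\le e\,\Gamma^{2-n}/m$. Lemma 4.6 and $3e<9$ conclude the proof. ∎

**Theorem 4.8.** *Let $\varepsilon\le(mn)^{-16}$. A deterministic algorithm that answers the margin query for every union of $m+1$ flat modes needs at least $mn\ln(1/\varepsilon)/16$ evaluations in the worst case.*

*Proof.* Suppose that $N$ evaluations suffice. Draw $a_1,\dots,a_m$ independently and uniformly on $\mathbb S$, and let $U=\bigcup_i\{y:\langle y,a_i\rangle\ge1+\varepsilon\}$. The answer must be FAR.

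Fix a sequence of evaluation results that occurs for such a set, and let $Y$ be the set of evaluated points found outside $U$. For every $u\in\mathbb S$, some $y\in Y$ satisfies $\langle y,u\rangle\ge1-\varepsilon$. Otherwise, adding the mode $\{y:\langle y,u\rangle\ge1-\varepsilon\}$ would leave the run unchanged and make its answer wrong. It follows that

$$Q=\{p:\langle p,y\rangle\le1+\varepsilon\ \text{ for all }y\in Y\}$$

lies in the ball of radius $(1+\varepsilon)/(1-\varepsilon)$ about the origin. It is thus a polytope with at most $N^n$ vertices.

Each $a_i$ belongs to $Q$, so some vertex $p$ satisfies $\langle p,a_i\rangle\ge1$. The angle between $p$ and $a_i$ is then acute, with squared sine at most $4\varepsilon$. The fixed sequence of results consequently has probability at most $(N^n(4\varepsilon)^{(n-1)/2})^m$. There are at most $2^N$ sequences, and $n-1\ge n/2$, so

$$1\le2^N(4\varepsilon N^4)^{mn/4}.$$

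If $N\le\varepsilon^{-1/8}$, then $4\varepsilon N^4\le\varepsilon^{1/4}$ and the claim follows. Otherwise $N>\varepsilon^{-1/16}\varepsilon^{-1/16}\ge mn\ln(1/\varepsilon)/16$. ∎

Three features of Theorem 4.5 cannot be dropped: distant test points, the Euclidean norm and the condition $r<R$. The proofs follow the usual hidden cap argument [7, 18].

**Proposition 4.9.** *Consider algorithms that make at most $N$ evaluations and are correct with probability at least $2/3$.*

*(i) If all evaluations lie in $\bar B_{Lr}(x)$, with $L\ge1$, then two flat modes force $3N\ge\exp((n-1)/(8L^2))$.*

*(ii) If $\beta$ is measured in the $\ell_p$ norm, with $2<p\le\infty$, then $2n+1$ flat modes force $3N\ge\exp(n^{1-2/p}/18)$.*

*(iii) If $R=r$, then two modes force $3N\ge(4\varepsilon)^{-(n-1)/2}$.*

*Proof.* Lemma 4.6 is applied three times, with $u$ uniform on $\mathbb S$.

(i) Let $U_0$ be a half-space at distance $2$ and $H=\{y:\langle y,u\rangle\ge1/2\}$. Only points of norm at most $L$ matter, and the cap estimate gives $\pi_0=(1-1/(4L^2))^{(n-1)/2}$.

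(ii) Let $U_0$ be the complement of $(-3/2,3/2)^n$. For a uniform sign vector $\xi$, the mode $H=\{y:\langle y,\xi\rangle\ge n^{1-1/p}/2\}$ is at $\ell_p$ distance $1/2$. Hoeffding's inequality gives $\pi_0=\exp(-n^{1-2/p}/18)$.

(iii) Let $U_0$ be the complement of $B_{1+\varepsilon}(0)$ and $H=\{y:\langle y,u\rangle\ge1-\varepsilon\}$. The cap estimate gives $\pi_0=(4\varepsilon)^{(n-1)/2}$. ∎

The experiments in [1] use a revealing poll of radius $1.01\,r_0$. By (i), no sampling rule confined to that ball can certify its center at polynomial cost.

## 5 Computational consequences

### 5.1 A polynomial-time poll for flat modes

With $x=0$ and $r=1$, write $U=\{y:\gamma(y)\ge1\}$, where $\gamma(y)=\max_i\langle p_i,y\rangle$ and $p_i=a_i/h_i$. Since $P$ is convex, a test decides membership in $U$ exactly. The next lemma adapts the finite difference argument of [15].

**Lemma 5.1.** *Suppose that $\|p_i\|_\infty\le1$ for all $i$. Let $y\in U\cap[-1,1]^n$ and $0<\zeta\le1/4$. With $O(n\ln(n/\zeta))$ tests in $\bar B_{3\sqrt n}(0)$, one can compute a random vector $\hat p$ such that, with probability at least $1/2$, some index $i$ satisfies*

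$$\|\hat p-p_i\|\le\zeta\qquad\text{and}\qquad\langle p_i,y\rangle\ge1-\zeta. \tag{5.1}$$

*Proof.* Let $\ell=\zeta/(2n)$ and $\ell'=\zeta\ell/(4n)$. Draw $z$ uniformly in $y+[-\ell,\ell]^n$. Almost surely, $\nabla\gamma(z)=p_i$ for an index $i$ active at $z$. As $\gamma$ is $1$-Lipschitz for the $\ell_1$ norm, $\langle p_i,y\rangle\ge\gamma(y)-2n\ell\ge1-\zeta$.

Let $\tilde p$ have coordinates $(\gamma(z+\ell'e_j)-\gamma(z))/\ell'$, where the $e_j$ are the coordinate vectors. By convexity, its $j$th coordinate lies between $\partial_j\gamma(z)$ and $\partial_j\gamma(z+\ell'e_j)$. Integration in $z_j$, with $|\partial_j\gamma|\le1$, shows that the expected difference between these derivatives is at most $\ell'/\ell$. Thus $\mathbb E\|\tilde p-p_i\|_1\le\zeta/4$, and $\|\tilde p-p_i\|_1\le\zeta/2$ with probability at least $1/2$.

The $n+1$ required values of $\gamma$ lie in $[1/2,2n]$. For $s>0$, one has $z'/s\in U$ if and only if $s\le\gamma(z')$. Bisection therefore finds each value within $\zeta\ell'/(4n)$ using $O(\ln(n/\zeta))$ tests. The resulting differences $\hat p$ satisfy $\|\hat p-\tilde p\|_1\le\zeta/2$. ∎

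**Theorem 5.2.** *Under Assumption 1.2 with flat modes, let $0<\eta\le1/2$. A randomized algorithm that does not know $m$ answers the margin query with probability at least $1-\eta$, using an expected number of*

$$O\big(mn\ln(n/\varepsilon)+m(m+n)\ln(m/\eta)\big)$$

*tests in $\bar B_{3\sqrt n\,r}(x)$. Its expected number of real arithmetic operations and random draws is polynomial in $m$, $n$, $\ln(1/\varepsilon)$ and $\ln(1/\eta)$. Each answer* NEAR *comes with a point of $U\cap B_{(1+\varepsilon)r}(x)$.*

*Proof.* First test the points $\pm e_j$, and return NEAR if one fails. Otherwise $\|p_i\|_\infty<1$ for all $i$. Let $A=\{\pm e_1,\dots,\pm e_n\}$ and $\zeta=\varepsilon/(10\sqrt n)$. Phase $k=1,2,\dots$ has two steps.

1. Test up to $\lceil|A|\ln(2k^2/\eta)\rceil$ independent points generated as in Corollary 2.3 for the polytope $Q_A=\{y:\langle y,a\rangle\le1\ \forall a\in A\}\subseteq[-1,1]^n$. If all pass, return FAR.
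2. At the first failed point $y$, compute $\hat p$ by Lemma 5.1. If $\hat p\ne0$, let $\hat a=\hat p/\|\hat p\|$ and test $(1+\varepsilon/2)\hat a$. Return NEAR if this test fails, and otherwise add $\hat a$ to $A$.

Every answer NEAR has the announced witness. If $\beta\le1-\varepsilon$, then (2.2) shows that each test of step 1 fails with probability at least $1/|A|$. The probability of answering FAR is then at most $\sum_k\eta/(2k^2)<\eta$.

It remains to bound the number of phases. Suppose that (5.1) holds for the index $i$. Then $\langle\hat p,y\rangle>0$, so $\hat p\ne0$. If the algorithm continues, the passed test gives

$$\|\hat p\|\le\langle p_i,\hat a\rangle+\zeta<\frac1{1+\varepsilon/2}+\zeta\le1-\frac{2\varepsilon}5+\zeta .$$

Every later point $y'$ of step 1 satisfies $\langle\hat a,y'\rangle\le1$ and $\|y'\|\le\sqrt n$. Hence

$$\langle p_i,y'\rangle\le\|\hat p\|+\zeta\sqrt n<1-\zeta,$$

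and the index $i$ cannot occur in (5.1) again.

Each estimate satisfies (5.1) with conditional probability at least $1/2$. The number of phases is therefore stochastically dominated by one plus the number of fair coin tosses needed to obtain $m+1$ heads. This variable has mean $O(m)$ and an exponential tail. Phase $k$ uses $O((n+k)\ln(2k/\eta)+n\ln(n/\varepsilon))$ tests, and each test point is generated with $O(n(n+k))$ operations. Summing over the phases proves the bounds. ∎

### 5.2 Return to the optimization problem

The infinite constraint of [1] can now be evaluated to any accuracy, and thus handed to an optimization method as a quantifiable constraint.

**Corollary 5.3.** *Under Assumptions 1.2 and 1.3, with $m$ and $R>r_0$ known, let $\varepsilon'=\varepsilon r_{\rm e}/(2r_0)$. The value $d(x)$ is computed within $\varepsilon$ by $\lceil\log_2(1/\varepsilon')\rceil$ balanced polls, each with tolerance $\varepsilon'$ and radius at most $r_0$.*

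*Proof.* Bisect $[0,r_0]$ with margin queries at the midpoints. The number $\min\{\beta(x),r_0\}$ always remains within $\varepsilon'r_0$ of the current interval, and the final interval has length at most $\varepsilon'r_0$. By (1.2), $d(x)$ is a $(1/r_{\rm e})$-Lipschitz function of this number. ∎

Under convexity, problem (1.1) can be solved on $P$ with exact feasibility. The proof uses the following result of Grötschel, Lovász and Schrijver [12, section 4.3]. Call a point *$\eta$-deep* in a convex body $E$ if the closed ball of radius $\eta$ around it lies in $E$. A weak membership oracle, given a point and a precision $\eta'$, asserts either that the point is within $\eta'$ of $E$ or that it is not $\eta'$-deep. Suppose that concentric inner and outer balls of $E$ are known. Then one can find a point within $\eta$ of $E$ whose last coordinate exceeds that of every $\eta$-deep point by at most $\eta$. The number of calls and the values of $\ln(1/\eta')$ are polynomial in the dimension and in the encoding lengths of the balls and of $\eta$.

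**Corollary 5.4.** *Under Assumptions 1.2 and 1.3, with $m$ and $R\ge2r_0$ known, suppose that $P$ is convex, that $\Omega$ is closed and convex, and that $f$ is convex and $\tau$-Lipschitz on $P$. Let $K=\hat\Omega\cap P$, and suppose that balls $\bar B_{\varrho_1}(x^0)\subseteq K\subseteq\bar B_{\varrho_2}(x^0)$ are known, with $\varrho_1>0$. A deterministic algorithm finds*

$$\hat x\in K\qquad\text{with}\qquad f(\hat x)\le\min_Kf+\varepsilon\tau\varrho_2 .$$

*The number of tests and additional evaluations is at most $m\Gamma^n$ times a polynomial in $n$ and $\ln((\varrho_2+r_0)/(\varepsilon\varrho_1))$, where $\Gamma$ is computed at $r=r_0$.*

*Proof.* Normalize so that $x^0=0$, $\varrho_2=\tau=1$ and $f(0)=0$. By (1.2), $K=\{x\in\Omega:B_{r_0}(x)\subseteq P\}$, which is compact and convex. The body

$$E=\{(x,s):x\in K,\ f(x)\le s\le3\}$$

lies between the balls of radii $\varrho_1$ and $4$ centered at $z^0=(0,2)$.

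A weak membership oracle is obtained as follows. Reject $(x,s)$ if $\|x\|>1$. Otherwise, one test from $x^0$ decides whether $x\in P$, and one evaluation decides whether $x\in\Omega$ and $f(x)\le s\le3$. If all these conditions hold, run the balanced poll at $x$ with tolerance $\varepsilon'=\min\{1/(8n),\eta'/(4r_0)\}$ and radius $r_0/(1-\varepsilon')$. The answer FAR proves that $(x,s)\in E$. The answer NEAR proves that $\beta(x)<r_0+\eta'$, so that $(x,s)$ is not $\eta'$-deep. Since $R\ge2r_0$ and $\varepsilon'\le1/(8n)$, the enlarged radius changes $\Gamma^n$ only by an absolute factor.

Apply the cited result with $\eta=\alpha\varrho_1$ and $\alpha=\varepsilon/7$, and let $z$ be its output. If $z^*$ is a lowest point of $E$, then $(1-\alpha)z^*+\alpha z^0$ is $\eta$-deep. The last coordinate of $z$ is therefore at most $\min_Kf+4\alpha$. The point $(1-\alpha)z+\alpha z^0$ belongs to $E$, and its last coordinate is at most $\min_Kf+7\alpha$. Its first component is the required point $\hat x$. ∎

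## 6 Discussion

When the unsafe set is a finite union of detectable smooth modes with $R>r$, the remoteness constraint of [1] can be verified to any tolerance with finitely many evaluations. The cost is linear in the number of modes and polylogarithmic in the accuracy. Its exponential rate in the dimension is exactly $\sqrt{(R+r)/(R-r)}$. In particular, the distance to a polyhedral unsafe boundary can be certified at polynomial cost, although the boundary itself cannot be reconstructed at such a cost.

Several restrictions remain. Each mode must be smooth, so re-entrant corners of the safe region are not covered, and neither are jumps too small to satisfy Assumption 1.3. The blackbox must be available well outside the margin, as Proposition 4.9 shows. Bounds on the variables may be treated as flat modes, but the margin is then imposed from these bounds too. The constants have not been optimized, and no numerical performance is claimed.

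For curved modes, the upper and lower bounds differ by factors polynomial in $n$, $\Gamma$ and $\ln(1/\varepsilon)$, and only the number of tests is controlled. A polynomial-time version of the poll for $R\ge nr$, in the spirit of Theorem 5.2, is left open.
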